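# Label-Private Sparse Reward Estimation with Limited Feature Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy (Label-DP) protects the preference labels used to train a reward model and treats the features as public. Randomized response never reads these features, whereas central mechanisms read all of them. We ask how much the party holding the labels must learn about the features in order to beat randomized response. In our model, a learner holds the features of $n$ comparisons, a curator holds the labels, and they run an interactive $\varepsilon$-Label-DP protocol in which the learner sends at most $b$ bits. For an $s$-sparse Bradley–Terry–Luce reward in dimension $d$, with $n\varepsilon^2\ge s\,\mathrm{polylog}(nd)$, the minimax squared error is
$$\frac{s\log(ed/s)}{n}+\frac{s}{n\varepsilon^2}\log\Big(1+\frac{d\,n\varepsilon^2}{b+s\,n\varepsilon^2}\Big),$$
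up to constants and a polylogarithmic factor in $b$. Thus a substantial gain over randomized response requires communication nearly linear in the ambient dimension, however sparse the reward is. For recovering almost all of the support, we determine the threshold with its exact constant. It is attained by a protocol that uses randomized response to decide which features to send.

## 1 Introduction

Reward models in reinforcement learning from human feedback (RLHF) are fitted to pairwise preferences, which can be sensitive. Ding, Lei, Zhang, Liu and Wang [1] study this problem for sparse linear rewards. Under Label-DP, they combine randomized response (RR) with iterative hard thresholding (IHT) and obtain squared error $\widetilde O(s/(n\varepsilon^2))$. They prove a matching lower bound for estimators that see only RR labels.

Central mechanisms can do much better: when $n\varepsilon^2\gg s$, they essentially reach the non-private rate [1, 4]. But they need labels and features in one place. RR can be run by a feedback service that stores only comparison identifiers and votes. Running a central mechanism there requires an $n\times d$ matrix of embeddings, which may be very large or proprietary.

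Only $s$ columns of this matrix matter. One might therefore expect a short conversation to be enough, with a length that depends on $d$ only logarithmically.

> **How much must the label holder be told about the features before it can beat randomized response?**

**Table 1.** Minimax squared $\ell_2$ error when the learner sends $b$ bits. Here $m=n\varepsilon^2$, $L=\log(nd)$ and $m\ge sL^6$.

| Budget | Minimax error | Attained by |
|---|---|---|
| $b\le m\sqrt{sd}$ | $\Theta\big(\frac sm\log\frac ds\big)$ | RR+IHT |
| $ms\le b\le md/L$ | $\Theta\big(\frac sm\log\frac{md}{b}\big)$ | screening, then sketching |
| $md\le b\le nd$ | $\widetilde\Theta(sd/b)$ | sketching |
| $b\ge ndL^3$ | $\Theta\big(\frac sn\log\frac ds\big)$ | sending everything |

Our contributions are as follows.

- **A lower bound for all interactive protocols.** It allows any number of rounds, unlimited communication from the curator, and approximate privacy. It also shows that RR+IHT is minimax optimal when each party keeps its data $\varepsilon$-private from the other.
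- **A matching protocol.** The learner uses RR labels to shortlist coordinates and sends a sketch of the shortlisted columns. The curator then selects among them privately. The protocol is efficient and satisfies pure Label-DP.
- **An exact threshold.** Let $s=d^{\alpha}$ and $b=n\varepsilon^2d^{\beta}$, with $\varepsilon\to0$. For uniform binary features, almost all of the support becomes recoverable when the squared coefficients pass $32(1-\max\{\alpha,\beta\})\log d/(n\varepsilon^2)$. The gain from $\beta$ requires interaction.

## 2 Related Work

**Label Privacy and Private Sparse Learning.** Ghazi et al. [2] study feature-oblivious Label-DP, which corresponds to $b=0$. Li et al. [3] study label leakage in interactive two-party training. Central rates for sparse generalized linear models appear in [4, 1], and our protocol adapts their peeling step. To make that step purely private, we use the sparse Laplace input smoothing of Zou [5]. We also borrow signed bucket sums from CountSketch [6] and the idea of screening before measuring from distilled sensing [7]. Our contribution is the trade-off between the feature-oblivious and central models.

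**Communication Limits in Estimation.** Communication costs linear in $d$ are known for sparse problems when the *samples* are split among machines [8, 9, 10]. Our split is between features and labels. Without privacy it causes no difficulty, since the curator can simply send the labels.

The closest work is by Hadar, Liu, Polyanskiy and Shayevitz [11], who bound the communication needed to estimate one correlation, building on [12]. Lemma A.5 is their inequality, adapted to the non-identical pairs that a logistic model produces. McGregor et al. [13] showed that privacy limits information cost. These tools do not directly give our bound, because the learner can concentrate its bits on coordinates that look promising. We control this by truncating the protocol separately for each coordinate. Truncation by accumulated divergence is a familiar device in information complexity. Here it yields the logarithm in the rate and the exact threshold.

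## 3 Preliminaries

We observe $n$ i.i.d. comparisons $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, where $x_i$ is the difference between the feature vectors of two responses. In the Bradley–Terry–Luce (BTL) model,
$$\mathbb P(y_i=1\mid x_i)=\sigma(\langle x_i,\theta^*\rangle),\qquad \sigma(z)=1/(1+e^{-z}).$$
Let $X$ be the matrix with rows $x_i$ and columns $X_j$. Throughout, $0<\varepsilon\le1$, $m=n\varepsilon^2$ and $L=\log(nd)$. Logarithms are natural.

**Assumption 3.1.** (a) $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le B$. (b) $\|x\|_\infty\le1$. (c) $\mu I\preceq\mathbb E[xx^\top]\preceq\gamma I$ with $\mu>0$. (d) $\mathbb E\langle u,x\rangle^4\le M_4$ for every unit vector $u$.

Parts (a)–(c) are from [1]. We add (d) to ensure that the population loss has constant curvature. The uniform distribution on $\{\pm1\}^d$ satisfies (b)–(d) with $\mu=\gamma=1$ and $M_4=3$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $B,\mu,\gamma,M_4$.

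A *protocol* is a finite exchange of messages between a *learner*, who holds $X$, and a *curator*, who holds $y$. Both may randomize, and the history determines who speaks next. The curator can supply any shared randomness. At the end, the learner computes $\hat\theta$ from $X$, its own coins and the transcript $\Pi$.

**Definition 3.2 (Label-DP protocol).** A protocol is $(\varepsilon,\delta)$-Label-DP if, for every strategy of the learner, all $y,y'$ differing in one label, and every event $E$,
$$\mathbb P(\Pi\in E\mid y)\le e^\varepsilon\,\mathbb P(\Pi\in E\mid y')+\delta.$$
When $\delta=0$, we call it $\varepsilon$-Label-DP.

Our lower bounds need only a limit on the information the learner reveals.

**Definition 3.3 (Feature leakage).** A protocol has *leakage at most $b$* if $I(X;\Pi)\le b$ for every fixed $y$ and every distribution of $X$ with independent rows.

By the chain rule, a learner that sends at most $b$ bits has leakage at most $b$. Finally, define
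$$R(b)=\frac{s\log(ed/s)}{n}+\frac sm\log\Big(1+\frac{dm}{b+sm}\Big).$$

## 4 Label-Private Sparse RLHF with Limited Communication

### 4.1 Upper Bound

The protocol runs IHT on disjoint batches. Each iteration has three steps.

**Algorithm 1: Screen-and-Refine**

*Input:* a batch of $N$ comparisons, the learner's iterate $\theta$, a step size $\eta$, integers $k\le K\le d$ and $t\le N$, and budgets $\varepsilon_1,\varepsilon_2$.

**Step 1: Screening.** The curator sends RR labels $\tilde y_i$, flipping each $y_i$ with probability $1/(1+e^{\varepsilon_1})$. It also sends independent uniform signs $\chi_i$. The learner computes
$$\hat y_i=\frac12+\frac{\tilde y_i-1/2}{\tanh(\varepsilon_1/2)},\qquad u=\theta+\frac\eta N\sum_i x_i\big(\hat y_i-\sigma(\langle x_i,\theta\rangle)\big).$$
The shortlist $\mathcal C$ consists of the $K$ coordinates with the largest $|u_j|$.

**Step 2: Sketching.** Fix a partition of the batch into $t$ bags of size at most $2N/t$. For each $j\in\mathcal C$ and each bag $A$, the learner sends
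$$Z_{Aj}=\sum_{i\in A}\chi_ix_{ij},\qquad o_j=\theta_j-\frac\eta N\sum_i x_{ij}\,\sigma(\langle x_i,\theta\rangle),$$
rounded to precision $n^{-2}$. Coordinates are named by their position in the shortlist, so this takes $O(Kt\log n)$ bits.

**Step 3: Private peeling.** The curator clips each $Z_{Aj}$ to magnitude $5\sqrt{NL/t}$ and sets
$$W_j(v)=o_j+\frac\eta N\sum_AZ_{Aj}\sum_{i\in A}\chi_iv_i,\qquad \Delta=5\eta\sqrt{\frac L{Nt}},\qquad \nu^2=\frac{32k\Delta^2(1+3\log n)}{\varepsilon_2^2}.$$
It forms $v$ from $y$ by adding Laplace noise of scale $4/\varepsilon_2$ to each label independently with probability $n^{-3}$. It then draws $k$ indices from $\mathcal C$ in turn, each with probability proportional to $\cosh(W_j(v)/\nu)$ among those remaining. For each selected $j$, it sends $j$ and $W_j(v)+\mathcal N(0,\nu^2)$.

*Output:* the vector with these values on the selected coordinates and zeros elsewhere.

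In the *silent* variant, $K=k$, Steps 2 and 3 are skipped, and the output is $u$ restricted to $\mathcal C$. This is one step of RR+IHT.

**Algorithm 2: Screen-and-Refine IHT**

Start from $\theta^0=0$. For $\ell=1,\dots,T$, run Algorithm 1 at $\theta^{\ell-1}$ on a fresh batch, with $\eta=4/\gamma$ and $\varepsilon_1=\varepsilon_2=\varepsilon/2$. Project the output onto the ball of radius $B$ to get $\theta^\ell$. Return $\theta^T$.

**Theorem 4.1.** Suppose Assumption 3.1 holds, $d\ge Cs$ and $m\ge sL^6$. For every $b\ge0$, the parameters of Algorithm 2 can be chosen so that it is $\varepsilon$-Label-DP, the learner sends at most $b$ bits, and
$$\mathbb E\|\theta^T-\theta^*\|_2^2\le C\,R\big(b/(CL^3)\big).$$
It uses polynomially many arithmetic and sampling operations.

### 4.2 Lower Bound

**Theorem 4.2.** Let the features be uniform on $\{\pm1\}^d$. Suppose $d\ge64s$, $m\ge s\log d$ and $\delta\le\varepsilon^2$. Every $(\varepsilon,\delta)$-Label-DP protocol with leakage at most $b$ satisfies
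$$\sup_{\|\theta^*\|_0\le s,\ \|\theta^*\|_2\le B}\mathbb E\|\hat\theta-\theta^*\|_2^2\ge c\,R(b).$$

**Remark 4.3.** The two theorems give Table 1. They match up to constants when $b\le md/L$, because the factor $L^3$ then changes the logarithm by only a constant factor. The RR lower bound in [1] fixes the privatization mechanism. Theorem 4.2 shows that the rate $s/(n\varepsilon^2)$ remains a barrier for all protocols until $b$ reaches order $n\varepsilon^2d$.

**Corollary 4.4 (Privacy on both sides).** In the setting of Theorem 4.2, replace the leakage bound by the following condition: for each $y$, the transcript is $\varepsilon'$-DP with respect to the rows of $X$, where $\varepsilon'\le\varepsilon(d/s)^{1/4}$. Then the worst-case error is $\Omega(s\log(d/s)/(n\varepsilon^2))$, however many bits are exchanged.

*Proof.* Pure $\varepsilon'$-DP bounds the KL divergence between neighboring output laws by $\varepsilon'^2$. For independent rows, this gives
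$$I(X;\Pi)\le\sum_iI(x_i;\Pi\mid x_{-i})\le n\varepsilon'^2\le m\sqrt{d/s}.$$
Apply Theorem 4.2. ∎

Under the conditions of Theorem 4.1, the silent variant attains this rate and reveals nothing about $X$.

### 4.3 The Exact Threshold

Let the features be uniform on $\{\pm1\}^d$, and let $d\to\infty$ with
$$s=d^{\alpha+o(1)},\quad b=m\,d^{\beta+o(1)},\quad \log n=O(\log d),\quad m\ge sL^6,\quad \varepsilon\to0,\quad\delta=o(\varepsilon^2),$$
where $\alpha,\beta\in[0,1)$ are fixed. Suppose $\theta^*$ has exactly $s$ nonzero entries, each of magnitude $a$, where
$$a^2=\frac{32\,r\log d}{n\varepsilon^2}$$
for a fixed $r>0$. A protocol achieves *almost full recovery* if the learner outputs $s$ coordinates that miss $o(s)$ of the support in expectation, uniformly over such $\theta^*$. A protocol is *non-adaptive* if the learner finishes speaking before the curator sends anything that depends on $y$.

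**Theorem 4.5.**

1. If $r>1-\max\{\alpha,\beta\}$, some $\varepsilon$-Label-DP protocol achieves almost full recovery with at most $b$ bits from the learner.
2. If $r<1-\max\{\alpha,\beta\}$, no $(\varepsilon,\delta)$-Label-DP protocol with leakage at most $b$ achieves it.
3. For non-adaptive protocols, the threshold is $r=1-\alpha$ for every $\beta<1$.

**Remark 4.6.** For $\beta\le\alpha$, RR alone is optimal among all protocols, including the constant. For $\beta>\alpha$, an optimal protocol still spends a $1-o(1)$ fraction of its privacy budget on RR.

## 5 Conclusion

We characterized how the error of label-private sparse reward estimation depends on what the label holder learns about the features. Sparsity makes the sample complexity logarithmic in $d$, but the communication needed to improve substantially on RR stays nearly linear in $d$. Below that level, using RR to choose which features to send is optimal.

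## Appendix A: Supporting Lemmas and Facts

Write $|v|_{(r)}$ for the $r$-th largest magnitude in $v$, and $\|v\|_{[r]}$ for the $\ell_2$ norm of its $r$ entries of largest magnitude.

**Fact A.1.** There is a constant $\rho\in(0,1)$ such that, for $\|\theta\|_2\le B$ and $\eta=4/\gamma$, the vector $w=\theta+\eta\,\mathbb E[x(y-\sigma(\langle x,\theta\rangle))]$ satisfies $\|w-\theta^*\|_2\le\rho\|\theta-\theta^*\|_2$.

*Proof.* We have $w-\theta^*=(I-\eta\Sigma')(\theta-\theta^*)$, where $\Sigma'=\mathbb E[h(x)xx^\top]$ and $h(x)\in(0,1/4]$ is the average of $\sigma'$ between $\langle x,\theta\rangle$ and $\langle x,\theta^*\rangle$. Let $z^2=8M_4\gamma B^2/\mu^2$. By Markov's inequality, both inner products lie in $[-z,z]$ except with probability $\mu^2/(4M_4)$. By Cauchy–Schwarz, the exceptional event contributes at most $\mu/2$ to $\mathbb E\langle u,x\rangle^2$ for a unit vector $u$. Hence $\frac{\mu}{2}\sigma'(z)I\preceq\Sigma'\preceq\frac\gamma4I$. ∎

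**Fact A.2.** If $\mathbb Ee^{\xi_j^2/v}\le2$ for all $j\in[d]$, then $\mathbb E\|\xi\|_{[r]}^2\le rv\log(2d/r)$. Independence is not needed.

*Proof.* Convexity gives $\exp(\|\xi\|_{[r]}^2/(rv))\le r^{-1}\sum_je^{\xi_j^2/v}$. Take expectations and apply Jensen's inequality. ∎

The next lemma is a form of Zou's input smoothing [5]. We prove the version we use.

**Lemma A.3.** Let $p_v$, $v\in\mathbb R^N$, be positive, uniformly bounded densities that are smooth in $v$. Suppose $\partial_{v_i}^2\log p_v(\omega)\ge-\kappa$ for all $i,v,\omega$. Form $v$ from $y\in\{0,1\}^N$ by adding Laplace noise of scale $1/\tau$ to each entry independently with probability $\lambda$. If $\tau^2/\kappa\ge1+\log(1/\lambda)$, then sampling from $p_v$ is $4\tau$-DP in $y$.

*Proof.* Fix $\omega$ and all coordinates of $v$ but one. Let $f$ be the density as a function of the remaining coordinate, and let $G$ be its convolution with $\frac\tau2e^{-\tau|z|}$. Then $|G'|\le\tau G$. It suffices to show that $F=(1-\lambda)f+\lambda G$ satisfies $|F'|\le4\tau F$, and then average over the other coordinates.

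At a given point, let $g=|f'|/(\tau f)$. The claim is immediate if $g\le4$. Otherwise, put $A=\tau^2/\kappa$. Moving a distance $z\le2A/\tau$ in the direction in which $f$ increases multiplies $f$ by at least $e^{g\tau z-\kappa z^2/2}\ge e^{(g-1)\tau z}$. Therefore
$$\lambda G\ge\lambda f\int_0^{2A/\tau}\frac\tau2e^{g\tau z/2}\,dz=\frac{\lambda(e^{gA}-1)}g f\ge\frac{e^g-1}{g}f\ge gf.$$
Thus $|f'|\le\tau\lambda G$, and so $|F'|\le2\tau F$. ∎

**Lemma A.4.** If the labels are independent and the protocol is $(\varepsilon,\delta)$-Label-DP, then $I(y;\Pi)\le n(\varepsilon^2/8+\delta)$ for every strategy of the learner.

*Proof.* Independence gives $I(y;\Pi)\le\sum_iI(y_i;\Pi\mid y_{-i})$. By [14], every $(\varepsilon,\delta)$-DP channel on one bit is a post-processing of the channel that openly reveals the bit with probability $\delta$ and otherwise applies $\varepsilon$-RR. The capacity of that channel is at most
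$$\delta+\int_0^{\varepsilon/2}z\,\mathrm{sech}^2z\,dz\le\delta+\varepsilon^2/8.\qquad∎$$

**Lemma A.5 (after [11]).** Under $P$, let $(U_i,V_i)_{i\le n}$ be independent pairs of binary variables, each with odds ratio $e^{2a}$. Let $Q=P_U\times P_V$. For any protocol in which one party holds $U$ and the other holds $V$,
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sinh^2(a/2)\,\big[I_P(U;\Pi\mid V)+I_P(V;\Pi\mid U)\big].$$

*Proof.* All mutual informations are under $P$. The likelihood of a history is a function of $U$ times a function of $V$. Hence $Q_{UV\mid\Pi}$ is a product measure, and the chain rule gives
$$I(U;V)=\mathrm{KL}(P_{UV\Pi}\|Q_{UV\Pi})\ge\mathrm{KL}(P_\Pi\|Q_\Pi)+I(U;V\mid\Pi).$$
It remains to bound $\Gamma=I(U;V)-I(U;V\mid\Pi)$.

*One pair.* Consider a $2\times2$ probability table $(p_{uv})$ with odds ratio $e^{2a}$. By Cauchy–Schwarz, the product of its row sums and the product of its column sums are each at least $(\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}})^2$. Its correlation is therefore at most
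$$\frac{p_{00}p_{11}-p_{01}p_{10}}{(\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}})^2}=\tanh(a/2).$$
It follows that a binary channel with this odds ratio contracts KL divergence by $\tanh^2(a/2)$. Indeed, differentiate the output and input divergences twice in the first input probability. The ratio of the second derivatives is the squared correlation at that input. Both divergences vanish to first order when the inputs agree, so integrating twice gives the claim.

Conditioning on a history $\mathcal H$ either preserves the odds ratio or makes one variable constant. So a next message $M$ from the holder of $U$ satisfies
$$I(M;V\mid\mathcal H)\le\tanh^2(a/2)\,I(M;U\mid\mathcal H).$$
Since $I(M;U\mid\mathcal H)=I(M;V\mid\mathcal H)+I(M;U\mid V,\mathcal H)$, we obtain
$$I(U;V\mid\mathcal H)-I(U;V\mid\mathcal H,M)=I(M;V\mid\mathcal H)\le\sinh^2(a/2)\,I(M;U\mid V,\mathcal H).$$
The other party's messages are symmetric. Summing over messages proves the case $n=1$.

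*Many pairs.* We use the embedding of [15]. Let $E_i=(U_{<i},V_{>i})$, which is independent of $(U_i,V_i)$. Given $E_i$, the parties can privately sample $U_{>i}$ and $V_{<i}$, respectively. So $\Pi$ is the transcript of a protocol on the single pair $(U_i,V_i)$. The chain rule gives $I(U;V\mid\Pi)\ge\sum_iI(U_i;V_i\mid\Pi,E_i)$, and hence
$$\Gamma\le\sinh^2(a/2)\sum_i\big[I(U_i;\Pi\mid V_i,E_i)+I(V_i;\Pi\mid U_i,E_i)\big].$$
Given $(V_i,E_i)$, the variables $V_{<i}$ are independent of $U_i$. Thus $I(U_i;\Pi\mid V_i,E_i)\le I(U_i;\Pi\mid U_{<i},V)$, and these terms sum to $I(U;\Pi\mid V)$. The second sum is symmetric. ∎

## Appendix B: Main Proofs

### B.1 Proof of Theorem 4.1

**Privacy.** Fix the signs and any message from the learner. After clipping, each $W_j$ is affine in $v_i$ with slope at most $\Delta$ in magnitude. Up to a constant, the log-density of the output of Step 3 is a sum of three kinds of terms:

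- $k$ convex terms $\log\cosh(W_j/\nu)$;
- $k$ terms $-\log\sum_{j'}\cosh(W_{j'}/\nu)$;
- $k$ Gaussian exponents.

Each term of the last two kinds has second derivative at least $-\Delta^2/\nu^2$ in $v_i$. Lemma A.3 applies with $\kappa=2k\Delta^2/\nu^2$, $\tau=\varepsilon_2/4$ and $\lambda=n^{-3}$. So Step 3 is $\varepsilon_2$-DP, and Algorithm 1 is $(\varepsilon_1+\varepsilon_2)$-Label-DP. The batches are disjoint, so Algorithm 2 is $\varepsilon$-Label-DP.

**Accuracy of Steps 2 and 3.** Define the non-private update
$$\bar w=\theta+\frac\eta N\sum_ix_i\big(y_i-\sigma(\langle x_i,\theta\rangle)\big).$$

**Lemma B.1.** Suppose $t\ge L$ or $t=N$, and let
$$\varphi^2=C\Big(\frac Lt\,\mathbf 1\{t<N\}+\frac{kL^4}{N\varepsilon_2^2t}\Big).$$
With probability at least $1-C/n^2$, every released value is within $\varphi$ of the corresponding $\bar w_j$. On the same event, every selected $j$ satisfies $|\bar w_j|\ge|\bar w_{j'}|-\varphi$ for all $j'\in\mathcal C$ still available when $j$ is selected.

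*Proof.* Except with probability $C/n^2$, we have $v=y$ and, by Hoeffding's inequality, no clipping occurs. Then, up to a rounding error of $O(n^{-2})$,
$$W_j(v)-\bar w_j=\frac\eta N\chi^\top M\chi,$$
where $M_{ii'}=x_{ij}y_{i'}$ if $i\ne i'$ share a bag, and $M_{ii'}=0$ otherwise. This matrix vanishes if $t=N$. In general, $\|M\|_F^2\le2N^2/t$ and $\|M\|_{\rm op}\le2N/t$.

For a matrix with zero diagonal, the Hanson–Wright inequality [16] gives $|\chi^\top M\chi|\le C(\|M\|_F\sqrt z+\|M\|_{\rm op}z)$ with probability at least $1-2e^{-z}$. Take $z=3L$ and a union bound over all $j\in[d]$. The sketching error is then $O(\sqrt{L/t})\,\mathbf 1\{t<N\}$.

A selection falls short of the largest available $|W_j|$ by more than $z$ with probability at most $2de^{-z/\nu}$. So all shortfalls and all Gaussian noises are $O(\nu L)$, except with probability $C/n^2$. Finally, $\nu^2L^2\lesssim kL^4/(N\varepsilon_2^2t)$. ∎

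**One iteration.** Condition on the current iterate $\theta$, and let $w$ be as in Fact A.1. Write
$$w=\theta^*+e,\qquad u=w+\xi,\qquad\bar w=w+\zeta.$$
By Hoeffding's inequality, Fact A.2 applies to $\xi$ with $v=C/(N\varepsilon^2)$, and to $\zeta$ with $v=C/N$.

Let $S$ be the support of $\theta^*$, let $\mathcal G$ be the selected set, and assume $k\ge3s$. On the event of Lemma B.1, the output minus $\theta^*$ equals $e_{\mathcal G\cup S}-w_{S\setminus\mathcal G}+\zeta_{\mathcal G}$, up to a vector of norm at most $\sqrt k\,\varphi$. We bound the two parts of $w_{S\setminus\mathcal G}$.

First consider the coordinates lost in screening. There are none if $K=d$. Put $K'=\lceil K/3\rceil$. Since $u=\theta^*+e+\xi$ and $s+2(K'-1)<K$, we have $|u|_{(K)}\le|e|_{(K')}+|\xi|_{(K')}$. Therefore
$$\|w_{S\setminus\mathcal C}\|_2\le\sqrt{3s/k}\,\|e\|_2+\sqrt s\,|\xi|_{(K')}+\|\xi_S\|_2.$$

Next, each $j\in\mathcal C\setminus\mathcal G$ satisfies $|\bar w_j|\le|\bar w|_{(k)}+\varphi$. The same argument gives
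$$\|w_{(S\cap\mathcal C)\setminus\mathcal G}\|_2\le\sqrt{3s/k}\,\|e\|_2+2\|\zeta\|_{[k]}+\sqrt s\,\varphi.$$

Choose $k$ to be a constant multiple of $s$ with $\rho(1+2\sqrt{3s/k})\le\bar\rho:=(1+\rho)/2$. Projection does not increase the error, and the failure event costs at most $2B$. Let $D_\ell^2=\mathbb E\|\theta^\ell-\theta^*\|_2^2$. Fact A.2 and Minkowski's inequality give
$$D_\ell\le\bar\rho D_{\ell-1}+C\Big(\frac{s\log(ed/s)}{N}+\mathbf 1\{K<d\}\frac{s\log(ed/K)}{N\varepsilon^2}+s\varphi^2+\frac1{n^2}\Big)^{1/2}.\tag{1}$$
For the silent variant, use $\mathcal G=\mathcal C$ and replace $\zeta$ by $\xi$. Then (1) holds with the bracket replaced by $s\log(ed/s)/(N\varepsilon^2)$.

**Parameters.** Choose $T=O(\log n)$ with $\bar\rho^TB\le1/n$, and use batch sizes
$$N_\ell=\Big\lfloor\tfrac{1-\bar\rho}2\,n\big(\bar\rho^{\,T-\ell}+1/T\big)\Big\rfloor.$$
They sum to at most $n$, and $N_\ell\gtrsim n\max\{\bar\rho^{\,T-\ell},1/L\}$. When (1) is unrolled, the terms in $1/N_\ell$ carry the summable weights $\bar\rho^{(T-\ell)/2}$. So in those terms we may replace $N$ by $n$ at a constant cost.

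Put $b'=b/(CL^3)$. If $b'\le km$, use the silent variant. Its error is $O(s\log(ed/s)/m)=O(R(b'))$.

Otherwise, set
$$K=\min\{d,\lfloor b'/m\rfloor\},\qquad t_0=\lceil Lb'/K\rceil,\qquad t=\min\{t_0,N_\ell\}.$$
The learner sends $O(TKt_0L)=O(L^3b')$ bits, which is at most $b$ for $C$ large enough. Since $m\ge sL^6$ and $N_\ell\gtrsim n/L$, we have $\varphi^2\lesssim L/t_0+1/n$. Hence
$$D_T^2\lesssim\frac{s\log(ed/s)}n+\mathbf 1\{K<d\}\frac{s\log(ed/K)}m+\frac{sK}{b'}.$$
Let $z=dm/(b'+sm)$. If $K<d$, then $z\ge1/2$, $d/K\le4z$ and $K/b'\le1/m$. If $K=d$, then $z\le1$ and $K/b'\le2z/m$. In both cases, $D_T^2\lesssim R(b')$. ∎

### B.2 Proof of Theorem 4.2

The main step bounds the probability of finding one support coordinate when all the others are known.

**Lemma B.2.** Fix $S\subset[d]$ of size $s-1$, and let $d'=d-s+1$. Draw $J$ uniformly outside $S$, let $\theta^*=a\mathbf 1_{S\cup\{J\}}$, and let the features be uniform on $\{\pm1\}^d$. Suppose an $(\varepsilon,\delta)$-Label-DP protocol has leakage at most $b$, and the learner outputs a set $\Lambda$ of $s$ coordinates. For every $H>0$ with $q:=(s+b/H)/d'<1$,
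$$\mathbb P(J\in\Lambda)\le\frac{\sinh^2(a/2)\,(m/8+n\delta+H+1)+\log2}{\log(1/q)}.\tag{2}$$
For non-adaptive protocols, (2) also holds with $H=b/d'$ and $q=s/d'$, provided $s<d'$.

*Proof.* Condition throughout on the columns $X_S$. All bounds will be uniform in their value.

*A common reference measure.* Let $P_j$ be the law given $J=j$. The marginal law of $y$ under $P_j$ does not depend on $j$. Let $Q$ draw $y$ from this marginal, independently of the columns outside $S$. These columns are independent of each other, so
$$\sum_{j\notin S}I_Q(X_j;\Pi)\le I_Q(X;\Pi)\le I_Q(X;\Pi\mid y)\le b.\tag{3}$$

Fix $j$, and write $U=X_j$ and $V=y$. Under $P_j$, the pairs $(U_i,V_i)$ are independent. The logistic link gives each pair odds ratio exactly $e^{2a}$, whatever $X_S$ is. Under both $P_j$ and $Q$, the columns outside $S\cup\{j\}$ are uniform and independent of $(U,V)$. We treat them as private randomness of the learner. This gives a protocol on $(U,V)$.

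*Truncation.* After a history $h$ at which the learner speaks, let $p(\cdot\mid U,h)$ be the conditional law of its message. This law is the same under $P_j$ and $Q$, and conditioning further on $V$ does not change it. Let $\bar p(\cdot\mid h)$ be the law of the message under $Q$ given only $h$.

Define a modified learner as follows. Before each message, it adds $\mathrm{KL}(p(\cdot\mid U,h)\,\|\,\bar p(\cdot\mid h))$ to a counter. If the counter is at most $H$, it draws the message from $p$. Otherwise it *switches*, and draws this and all later messages from $\bar p$.

At the end, it sends one more bit $F_j$. If it switched, then $F_j=1$. Otherwise, $F_j$ is drawn from the conditional law of $\mathbf 1\{j\in\Lambda\}$ given $U$ and the transcript. Call the new transcript $\Pi'$.

The two protocols can be coupled to agree until the switch. Hence
$$P_j(F_j=1)\ge P_j(j\in\Lambda).\tag{4}$$
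In the original protocol under $Q$, the final counter has expectation at most $I_Q(X_j;\Pi)$, by the chain rule. Markov's inequality gives
$$Q(F_j=1)\le Q(j\in\Lambda)+I_Q(X_j;\Pi)/H.$$
By (3), the average of the right side over $j\notin S$ is at most $q$.

*Information in the truncated protocol.* Use $\bar p$ as a reference law for each message of the learner. Messages before the switch contribute at most $H$ in total, later messages contribute nothing, and $F_j$ contributes at most $\log2$. Thus
$$I_{P_j}(U;\Pi'\mid V)\le H+1.$$
Given $U$, the labels are independent and the modified learner is a valid strategy. Lemma A.4 gives
$$I_{P_j}(V;\Pi'\mid U)\le m/8+n\delta.$$
By Lemma A.5 and data processing, the KL divergence between the laws of $F_j$ under $P_j$ and $Q$ is at most $\sinh^2(a/2)(m/8+n\delta+H+1)$.

Now average over $j$ using joint convexity. The inequality
$$\mathrm{KL}(\mathrm{Ber}(p_1)\,\|\,\mathrm{Ber}(p_0))\ge p_1\log(1/p_0)-\log2,$$
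together with (4), proves (2).

*Non-adaptive protocols.* Omit the switch and append $F_j=\mathbf 1\{j\in\Lambda\}$. The part of the transcript up to the learner's last original message is independent of $V$ given $U$. Its joint law with $U$ is the same under $P_j$ and $Q$. So $I_{P_j}(U;\Pi'\mid V)\le I_Q(X_j;\Pi)+1$, whose average over $j$ is at most $b/d'+1$. The average of $Q(F_j=1)$ is at most $s/d'$. Conclude as before. ∎

**From the lemma to the risk.** Let $\theta^*$ equal $a$ on a uniformly random set of $s$ coordinates and zero elsewhere. Let $\Lambda$ index the $s$ largest entries of $\hat\theta$. Pair each missed support coordinate $j$ with a distinct $j'\in\Lambda$ outside the support. Since $\hat\theta_j\le\hat\theta_{j'}$, the pair contributes $(a-\hat\theta_j)^2+\hat\theta_{j'}^2\ge a^2/2$. For a uniformly chosen support coordinate $J$, this gives
$$\mathbb E\|\hat\theta-\theta^*\|_2^2\ge\tfrac12sa^2\,\mathbb P(J\notin\Lambda).$$

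Condition on the other support coordinates, and apply Lemma B.2 with $H=m+64b/d$. Since $d\ge64s$,
$$\frac1d\le q\le\min\Big\{\frac1{16},\ \frac{2(b+sm)}{dm}\Big\}.$$
Choose $a^2=c_0\log(1/q)/H$ with $c_0=\min\{1/8,B^2\}$. Since $m\ge s\log d$, we have $sa^2\le c_0$, so $\theta^*$ is admissible and $a\le1$.

The numerator of (2) is at most $2a^2H+\log2\le\frac12\log(1/q)$. Thus $\mathbb P(J\in\Lambda)\le1/2$, and the risk is at least
$$\frac{sa^2}4\gtrsim\frac{s}{m+b/d}\log\Big(e+\frac{dm}{b+sm}\Big)\gtrsim\frac sm\log\Big(1+\frac{dm}{b+sm}\Big).$$
The last step is immediate for $b\le dm$. For $b>dm$, it follows from $\log(1+z)\le z$.

For the first term of $R(b)$, note that a learner who is sent $y$ can simulate any protocol. Sending $y$ is $(1,1)$-Label-DP and has zero leakage. The bound just proved, with $\varepsilon=\delta=1$ and $b=0$, gives $\Omega(s\log(ed/s)/n)$. ∎

### B.3 Proof of Theorem 4.5

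Write $r_*=1-\max\{\alpha,\beta\}$, and note that $sa^2\to0$.

**Impossibility.** Apply Lemma B.2 with $H=m/\log d$. Then $q=d^{-r_*+o(1)}$, and the numerator of (2) is
$$(1+o(1))\,\frac{a^2}4\cdot\frac m8=(r+o(1))\log d.$$
For a uniformly random support, the expected fraction recovered is therefore at most $r/r_*+o(1)$. This proves part 2.

For non-adaptive protocols, $b/d'=o(m)$ and $q=d^{\alpha-1+o(1)}$. The expected fraction is then at most $r/(1-\alpha)+o(1)$, which is the negative half of part 3.

**Achievability.** Suppose $r>r_*$. Run Algorithm 1 once on all the data, with $\theta=0$, $\eta=4$, $k=s$, $\varepsilon_2=\varepsilon/\sqrt L$ and $\varepsilon_1=\varepsilon-\varepsilon_2$. The vector $u$ is proportional to the vector with entries
$$Y_j=n^{-1/2}\sum_ix_{ij}(2\tilde y_i-1).$$
Off the support, $Y_j$ is a normalized sum of uniform signs, so $\mathbb P(|Y_j|>z)\le2e^{-z^2/2}$. On the support, its variance is at most 1. Since $\|\theta^*\|_2\to0$, its mean satisfies
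$$|\mathbb EY_j|=\sqrt n\,\tanh\frac{\varepsilon_1}2\,\Big|\mathbb E\Big[x_j\tanh\frac{\langle x,\theta^*\rangle}2\Big]\Big|=(1+o(1))\frac{\sqrt n\,\varepsilon a}4=\sqrt{(2r+o(1))\log d}.$$
Fix $r'\in(r_*,r)$. In expectation, $|Y_j|$ exceeds $\sqrt{2r'\log d}$ for all but $o(s)$ support coordinates, and for at most $2d^{1-r'}$ other coordinates.

If $\beta\le\alpha$, then $d^{1-r'}=o(s)$. The $s$ largest $|Y_j|$ therefore give almost full recovery, and the learner sends nothing. This silent protocol works whenever $r>1-\alpha$, which completes part 3.

If $\beta>\alpha$, take $t=\min\{n,\lceil mL\rceil\}$ and $K=\lfloor b/(CmL^2)\rfloor=d^{\beta+o(1)}$. The learner sends at most $b$ bits. Since $s+d^{1-r'}=o(K)$, Markov's inequality shows that $\mathcal C$ contains every coordinate above the threshold with probability $1-o(1)$.

In Lemma B.1, we have $\varphi^2\lesssim1/m=o(a^2)$. Hoeffding's inequality gives $\|\bar w-\mathbb E\bar w\|_\infty\lesssim\sqrt{L/n}$ with probability $1-o(1)$, and this is $o(a)$ because $\varepsilon\to0$. The vector $\mathbb E\bar w$ vanishes off the support and has entries of magnitude $(1+o(1))a$ on it. So, with probability $1-o(1)$, Step 3 selects all support coordinates in $\mathcal C$ before any other coordinate. This proves part 1. ∎

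## Limitations

For $b\ge md/L$, the upper and lower bounds can differ by logarithmic factors. We do not determine the rate when $n\varepsilon^2<s$, where the RR guarantee is vacuous but central mechanisms can still be accurate. The exact threshold is proved only for uniform binary features and $\varepsilon\to0$. The lower bounds concern statistical privacy and a curator with no side information about the features, so they do not apply to cryptographic protocols. We report no experiments.
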